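\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\spnewtheorem{sdef}{Definition}{\bfseries}{\rmfamily}
\spnewtheorem{snot}{Notation}{\bfseries}{\rmfamily}

\newcommand{\BD}{\ensuremath{\mathrm{BD}}}
\newcommand{\BDif}{\ensuremath{\mathrm{BD}^{\supset,\mathsf{F}}}}
\newcommand{\KL}{\ensuremath{\mathrm{K3}}}
\newcommand{\LP}{\ensuremath{\mathrm{LP}}}
\newcommand{\CL}{\ensuremath{\mathrm{CL}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\vt}{\mathsf{t}}
\newcommand{\vf}{\mathsf{f}}
\newcommand{\vb}{\mathsf{b}}
\newcommand{\vn}{\mathsf{n}}
\newcommand{\False}{\mathsf{F}}
\newcommand{\True}{\mathsf{T}}
\newcommand{\A}{\forall}
\newcommand{\E}{\exists}

\begin{document}

\title{On the Decidable Prefix Fragments of \\
       First-Order Belnap-Dunn Logic \\ and Related Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
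\titlerunning{Decidable Prefix Fragments of First-Order Belnap-Dunn Logic}
\institute{}
\maketitle

\begin{abstract}
This paper determines for which quantifier prefixes of premises and
conclusions logical consequence between finite sets of prenex sentences
is decidable in first-order Belnap-Dunn logic.
The number of sentences and the number and arities of the symbols are
left unbounded.
The classification is given with and without function symbols, and with
and without an equality predicate that is designated exactly on identical
arguments.
It also covers strong Kleene logic, the logic of paradox, and all
expansions of these three logics by finitely many truth-functional
connectives.
Truth-value gaps and gluts each give rise to decidable fragments that are
classically undecidable, and any connective that is not monotone in the
information order makes all of these undecidable.
Without equality, the classification extends to every finite-valued logic
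in which conjunction, disjunction, and the quantifiers behave classically
with respect to designation.
Exactly four patterns of decidability occur among those logics.

\keywords{Belnap-Dunn logic, decision problem, prefix class,
finite-valued logic, treewidth, concept learning}
\end{abstract}

\section{Introduction}
\label{INTRO}

This paper is about the decision problem for first-order Belnap-Dunn
logic (\BD), the logic of first-degree entailment~\cite{AB63}.
For classical logic, it is known exactly for which quantifier prefixes
satisfiability is decidable~\cite{BGG97}.
The last case was settled by Goldfarb~\cite{Gol84}.
For \BD, the question has to be posed differently.
Its basic notion is logical consequence, which is
undecidable~\cite{PS90}, and a conclusion cannot be traded for a negated
premise.
A fragment is therefore specified by two classes of prefixes, one for the
premises and one for the conclusions.

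Middelburg~\cite{Mid23} studies the expansion \BDif\ of \BD\ with
implication and falsity.
He presents it as what remains of classical logic when the laws of
non-contradiction and excluded middle are given up, and proposes it for
learning concepts from inconsistent data.
That application needs decidable fragments, which he takes over from
classical logic by means of an embedding.
This leaves open whether giving up the two laws creates decidable
fragments that classical logic does not have, and where the boundary of
decidability lies.

These questions are answered here for prefix fragments, with no bound on
the number of premises and conclusions or on the number and arities of
the symbols.
The decidable fragments of \BDif\ turn out to be exactly the classical
ones.
\BD\ itself has more.
Some of them are due to truth-value gaps and are shared with strong
Kleene logic (\KL).
The others are due to gluts and are shared with the logic of paradox
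(\LP).
For example, in \BD\ without equality and function symbols it is
decidable whether a sentence with prefix in $\A^*\E\A^*$ follows from an
arbitrary finite set of sentences.
With equality, interpreted as in~\cite{Mid23}, the symmetry between gaps
and gluts breaks down.
The function-free language then has six maximal decidable fragments,
against two in classical logic.

Without equality, the classification does not depend on the details of
the truth tables.
It holds for every finite-valued logic in which $\wedge$, $\vee$, $\A$,
and $\E$ behave classically with respect to designation.
Such a logic induces a preorder on its truth values, and all that matters
is whether this preorder has a least element and whether it has a
greatest element.
Each of these logics therefore has the same decidable equality-free
fragments as one of \BD, \KL, \LP, and classical logic.

The closest earlier results are about negation-free classical logic.
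Kozen~\cite{Koz81} shows that it is decidable whether a positive sentence
follows from finitely many ground atoms.
Martin, Chen, and Madelaine~\cite{MCM15} show that entailment between
positive equality-free relational sentences is undecidable, and that it
is decidable in the absence of disjunction.
Their device of axiomatizing complements is used below.
Most of the non-classical fragments are shown to be decidable by
constructing countermodels of finite treewidth, a method that is well
established in query answering (see~\cite{FLOR23}).
The usual unravelling of a model duplicates elements, which premises with
equality can forbid.
The two main constructions of this paper overcome this by means of a
sunflower lemma.

The logics and their fragments are introduced first
(Section~\ref{LOGICS}), and then the classification is stated
(Section~\ref{CLASSIFICATION}).
Next, the listed fragments are shown to be decidable
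(Section~\ref{DECIDABLE}) and all others to be undecidable
(Section~\ref{UNDECIDABLE}).
An application to concept learning (Section~\ref{LEARNING}) and some
closing remarks (Section~\ref{CONCLUSIONS}) follow.
The model constructions are carried out in two appendices.

\section{The Logics and Their Prefix Fragments}
\label{LOGICS}

Two families of logics are defined, then a preorder on truth values, and
then the fragments to be classified.

\subsection{Regular logics and Belnapian logics}

Four languages are considered: with or without equality, and with or
without function symbols.
By a function symbol we always mean one of positive arity.
Each language has infinitely many constant symbols and infinitely many
predicate symbols of every arity, including proposition symbols.
If it has function symbols, then it has infinitely many of every positive
arity.

\begin{sdef}
A \emph{regular logic} is given by a finite set $\V$ of truth values, a
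non-empty proper subset $\D$ of \emph{designated} values, finitely many
connectives with truth functions on $\V$, among which $\wedge$ and
$\vee$, and for each of $\A$ and $\E$ a function from the non-empty
subsets of $\V$ to $\V$, such that:
\begin{itemize}
\item
$u \wedge v \in \D$ iff $u \in \D$ and $v \in \D$;\quad
$u \vee v \in \D$ iff $u \in \D$ or $v \in \D$;
\item
$\A(X) \in \D$ iff $X \subseteq \D$;\quad
$\E(X) \in \D$ iff $X \cap \D \neq \emptyset$.
\end{itemize}
\end{sdef}
These are the regularity conditions of~\cite{Mid23} for the four symbols
involved.
Nothing is required of the other connectives.

\begin{sdef}
A \emph{structure} of a regular logic has a non-empty domain, interprets
constant and function symbols as usual, and interprets predicate symbols
by $\V$-valued functions.
Equality, if present, is a binary predicate symbol subject only to the
condition that its value at $(d,e)$ is designated iff $d = e$.
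Formulas are evaluated by the truth functions.
For sets of sentences $\Gamma$ and $\Delta$, a \emph{countermodel} is a
structure in which all \emph{premises} $A \in \Gamma$ are designated and
no \emph{conclusion} $B \in \Delta$ is.
We write $\Gamma \models \Delta$ if there is no countermodel.
\end{sdef}

The truth values $\vt$, $\vf$, $\vb$ (both), and $\vn$ (neither) of \BD\
form a lattice with bottom $\vf$, top $\vt$, and $\vb$ and $\vn$
incomparable.
The symbols $\wedge$ and $\A$ denote infima, $\vee$ and $\E$ denote
suprema, $\False$ denotes $\vf$, and $\neg$ exchanges $\vt$ and $\vf$ and
fixes the other two values.

\begin{sdef}
A \emph{Belnapian logic} is a regular logic with
$\{\vt,\vf\} \subseteq \V \subseteq \{\vt,\vf,\vb,\vn\}$ and
$\D = \V \cap \{\vt,\vb\}$ in which $\False$, $\neg$, $\wedge$, $\vee$,
$\A$, and $\E$ are present and interpreted as above.
\end{sdef}
The Belnapian logics without further connectives are \BD, \KL\ (which
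lacks $\vb$), \LP\ (which lacks $\vn$), and classical logic \CL\ (which
lacks both).
The logic \BDif\ is \BD\ with one more connective: $u \supset v$ is $v$
if $u \in \D$, and $\vt$ otherwise.

\subsection{The preorder of a logic}

The following is a one-sided form of the Leibniz congruence of a matrix
(cf.~\cite{Raf13}).

\begin{sdef}
A \emph{polynomial} of a regular logic is a function $g \colon \V \to \V$
defined by a propositional formula in which the values of all proposition
symbols but one are fixed.
We write $u \preceq v$ if $g(u) \in \D$ implies $g(v) \in \D$ for all
polynomials $g$, and $u \approx v$ if $u \preceq v \preceq u$.
The terms \emph{least value}, \emph{greatest value}, and
\emph{upward closed} refer to the preorder $\preceq$.
\end{sdef}

The \emph{information order} is the partial order with $\vn$ at the
bottom, $\vb$ at the top, and $\vt$ and $\vf$ incomparable.

\begin{proposition}
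\label{prop-order}
In a Belnapian logic, $\preceq$ is the information order on $\V$ if all
connectives are monotone in that order, and it is the identity relation
otherwise.
\end{proposition}
\begin{proof}
The identity function and $\neg$ are polynomials, so $\preceq$ is
contained in the information order.
If all connectives are monotone, then so are all polynomials, and the two
relations coincide.

Now suppose that $\preceq$ contains a pair of distinct values.
Polynomials are closed under composition, so they preserve $\preceq$.
Negation exchanges the pairs $(\vf,\vb)$ and $(\vt,\vb)$, and also
$(\vn,\vf)$ and $(\vn,\vt)$.
If $\vb,\vn \in \V$, then $x \vee \vn$ takes $(\vf,\vb)$ to $(\vn,\vt)$,
and $x \wedge \vb$ takes both $(\vn,\vt)$ and $(\vn,\vb)$ to $(\vf,\vb)$.
With transitivity it follows that $\preceq$ is the whole information
order on $\V$.
Hence each connective is monotone in each argument.
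\qed
\end{proof}
Thus \BD\ has both a least and a greatest value, \KL\ has only a least
value, \LP\ has only a greatest value, and \CL\ has neither.
\BDif\ has neither, because $\vf \supset \vf = \vt$ and
$\vb \supset \vf = \vf$.

\subsection{Prefix fragments}

\begin{sdef}
A \emph{prefix class} is a non-empty set of words over $\{\A,\E\}$ that
is closed under deleting letters.
The \emph{dual} of a word is obtained by exchanging $\A$ and $\E$.
A \emph{fragment} is a pair $(\Pi,\Sigma)$ of prefix classes.
For a given logic and language, its \emph{consequence problem} is to
decide whether $\Gamma \models \Delta$, given a finite set $\Gamma$ of
prenex sentences with prefixes in $\Pi$ and a finite set $\Delta$ of
prenex sentences whose \emph{dual} prefixes are in $\Sigma$.
The fragment is \emph{decidable} if this problem is.
\end{sdef}
Closure under deletion is no restriction, since vacuous quantifiers do
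not affect designation.
Duals are used for the conclusions so that both classes describe what is
demanded of a countermodel.

\begin{snot}
A regular expression such as $\E^*\A\A\E^*$ stands for the smallest
prefix class that contains the words it matches.
\end{snot}

\section{The Classification}
\label{CLASSIFICATION}

A row of Table~\ref{table-noeq} or Table~\ref{table-eq} \emph{covers} a
fragment $(\Pi,\Sigma)$ of a given logic and language if the row belongs
to that language, the logic has the value required by the row, and $\Pi$
and $\Sigma$ are included in the respective classes of the row.

\begin{table}[!ht]
\caption{The decidable fragments without equality}
\label{table-noeq}
\centering
\renewcommand{\arraystretch}{1.15}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{rclll}
\hline
 & function symbols & $\Pi$ & $\Sigma$ & required value \\
\hline
1 & no  & $\E^*\A^*$     & $\E^*\A^*$     & --       \\
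2 & no  & $\E^*\A\A\E^*$ & $\E^*\A\A\E^*$ & --       \\
3 & no  & $\E^*\A\E^*$   & all            & least    \\
4 & no  & all            & $\E^*\A\E^*$   & greatest \\
\hline
5 & yes & $\E^*\A\E^*$   & $\E^*\A\E^*$   & --       \\
6 & yes & $\E^*$         & all            & least    \\
7 & yes & all            & $\E^*$         & greatest \\
\hline
\end{tabular}
\end{table}

\begin{table}[!ht]
\caption{The decidable fragments with equality}
\label{table-eq}
\centering
\renewcommand{\arraystretch}{1.15}
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{rclll}
\hline
 & function symbols & $\Pi$ & $\Sigma$ & required value \\
\hline
8  & no  & $\E^*\A^*$ & $\E^*\A^*$ & -- \\
9  & no  & $\E^*\A\A \cup \E^*\A\E^*$
         & $\E^*\A\A \cup \E^*\A\E^*$ & -- \\
10 & no  & $\E^*\A\E^*$ & all & least \\
11 & no  & all & $\E^*\A$ & greatest \\
12 & no  & $\E^*\A\A\A\E^* \cup \E^*\A\E\A\E^*$ & $\E^*\A\E$
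         & greatest \\
13 & no  & $\E^*\A\A\E^*$ & $\E^*\A\E^*$ & greatest \\
\hline
14 & yes & $\E^*$ & $\E^*$ & -- \\
15 & yes & $\E^*$ & all & least \\
\hline
\end{tabular}
\end{table}

\begin{theorem}
\label{theorem-noeq}
In a regular logic and a language without equality, a fragment is
decidable iff it is covered by a row of Table~\ref{table-noeq}.
\end{theorem}

\begin{theorem}
\label{theorem-eq}
In a Belnapian logic and a language with equality, a fragment is
decidable iff it is covered by a row of Table~\ref{table-eq}.
\end{theorem}
The if parts of both theorems are proved in Section~\ref{DECIDABLE} and
the only if parts in Section~\ref{UNDECIDABLE}.
With Proposition~\ref{prop-order}, the theorems give the following.

\begin{corollary}
\mbox{}
\begin{enumerate}
\item
Without equality, each regular logic has the same decidable fragments as
exactly one of \BD, \KL, \LP, and \CL.
\item
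In each of the four languages, a fragment is decidable in \BD\ iff it is
decidable in at least one of \KL\ and \LP, and it is decidable in \CL\
iff it is decidable in both.
\item
In each of the four languages, a Belnapian logic with a connective that
is not monotone in the information order, such as \BDif, has the same
decidable fragments as \CL.
Adding only monotone connectives to \BD, \KL, or \LP\ does not change the
decidable fragments.
\end{enumerate}
\end{corollary}

Row~12 lacks the finite model property.
Consider the premise and the conclusion
\[
\A x \A y \A z\, (R(x,z) \vee R(y,z) \vee x = y)
\quad\text{and}\quad
\E x \A y\, (R(x,y) \vee y = c)\;.
\]
A structure is a countermodel iff the pairs at which $R$ is not
designated include, for each $x$, a pair $(x,y)$ with $y \neq c$, and no
two of them share their second element.
Such structures exist, and all are infinite.

\section{Decidability of the Covered Fragments}
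\label{DECIDABLE}

The existence of a countermodel is reduced to classical satisfiability.
A least or greatest value makes it possible to control the polarity of
the predicate symbols in this reduction.

\subsection{Classical sentences of fixed polarity}

In this subsection, formulas and structures are classical and equality is
identity.
The truth constants $\True$ and $\False$ are allowed in all kinds of
formulas.

\begin{sdef}
A formula is \emph{positive} if it is built from atomic formulas,
including equations, by $\wedge$, $\vee$, $\A$, and $\E$.
It is \emph{increasing} if negated equations may be used as well.
A formula is \emph{negative} (\emph{decreasing}) if it is the negation of
a positive (increasing) formula, with the negation pushed inwards.
An \emph{exclusion axiom} is a sentence
$\A \bar{x}\, (\neg P(\bar{x}) \vee \neg Q(\bar{x}))$, where $P$ and $Q$
are predicate symbols of the same arity other than equality.
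\end{sdef}

The following published results are used.
\begin{description}
\item[(D1)]
Satisfiability is decidable for $\E^*\A^*$ with equality and no function
symbols, for $\E^*\A\A\E^*$ with neither, for $\E^*\A\E^*$ with function
symbols and no equality, and for $\E^*$ with both (see~\cite{BGG97}).
This extends to finite sets of sentences, as these classes are
effectively closed under conjunction.
\item[(D2)]
With equality and function symbols, it is decidable whether a positive
sentence follows from a finite set of ground atomic
formulas~\cite{Koz81}.
\item[(D3)]
It is decidable, given a function-free sentence and a number $k$, whether
the sentence has a countable model of treewidth at most $k$
(\cite{Cou89}, see also~\cite{FLOR23}).
\end{description}
Unsatisfiability is recursively enumerable.
So, by (D3), satisfiability is decidable for any class of finite sets of
function-free sentences whose satisfiable members all have countable
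models of finite treewidth.

\begin{theorem}
\label{theorem-basic}
With equality allowed, satisfiability is decidable for finite sets of
classical sentences of each of the following kinds:
\begin{enumerate}
\item[(a)]
positive sentences with prefix in $\E^*$, together with negative
sentences;
\item[(b)]
function-free sentences with prefix in $\E^*\A\E^*$, together with
function-free negative sentences;
\item[(c)]
function-free sentences with prefix in $\E^*\A\A \cup \E^*\A\E^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{APP-BASIC}.
\qed
\end{proof}

\begin{theorem}
\label{theorem-stair}
Let $\Pi$ and $\Sigma$ be the classes of row~11, 12, or~13.
Then satisfiability is decidable for finite sets of function-free
classical sentences that consist of decreasing sentences with prefix in
$\Pi$, increasing sentences with prefix in $\Sigma$, and exclusion
axioms.
\end{theorem}
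\begin{proof}
The proof is in Appendix~\ref{APP-STAIR}.
\qed
\end{proof}

\subsection{Three codings of truth values}

\begin{proposition}
\label{prop-decidable}
Under the hypotheses of Theorem~\ref{theorem-noeq} or
Theorem~\ref{theorem-eq}, every covered fragment is decidable.
\end{proposition}
\begin{proof}
Let $A$ be quantifier-free, with atomic subformulas $A_1,\ldots,A_m$, and
write $|A_i|$ for the value of $A_i$.
The set $U \subseteq \V^m$ of tuples of values that make $A$ designated
can be computed.
It is upward closed, as one sees by changing one argument at a time.
Hence
\begin{align}
A \text{ is designated} &\quad\text{iff}\quad
 \textstyle\bigvee_{\bar{u} \in U} \bigwedge_i u_i \preceq |A_i|\;,
 \label{eq-up} \\
A \text{ is not designated} &\quad\text{iff}\quad
 \textstyle\bigvee_{\bar{u} \notin U} \bigwedge_i |A_i| \preceq u_i\;.
 \label{eq-down}
\end{align}
Suppose that the values of atomic formulas are coded by quantifier-free
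classical formulas.
By regularity, a premise being designated is then expressed by a
classical sentence with the same prefix, and a conclusion not being
designated by one with the dual prefix.
Call these sentences the \emph{translations}.
In each coding below, every structure of the logic has a code, and every
classical model of the stated axioms is a code.
So a countermodel exists iff the translations and the axioms are jointly
satisfiable.

\smallskip\noindent
\emph{Rows without a required value.}
Code each predicate by $|\V|$ classical predicates of the same arity,
using a surjection from $\{0,1\}^{|\V|}$ onto $\V$.
For equality, use a surjection onto $\D$ if the arguments are identical,
and one onto $\V \setminus \D$ if they are not.
No axioms are needed.
Rows~1, 2, 5, 8, and~14 follow from (D1), and row~9 follows from
Theorem~\ref{theorem-basic}(c).

\smallskip\noindent
\emph{Rows that require a least value $\bot$.}
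For each predicate symbol $P$ other than equality that occurs, take
classical symbols $P_v$ for $v \in \V$, with an exclusion axiom for each
two of them.
The value of $P$ is $v$ where $P_v$ holds, and $\bot$ where no $P_v$
holds.
Then $u \preceq |P(\bar{s})|$ is expressed by $\True$ if
$u \preceq \bot$, and by $\bigvee_{v \succeq u} P_v(\bar{s})$ otherwise.

If equality is present, then the logic is Belnapian, $\vn \in \V$, and
$\preceq$ is the information order.
Let a new predicate $E$ hold where equality has the value $\vf$ or $\vb$.
If $\vb \notin \V$, add the axiom $\A x\, \neg E(x,x)$.
For $u = \vn,\vt,\vf,\vb$, the condition $u \preceq |s = s'|$ is
expressed by
\[
\True\;, \qquad s = s'\;, \qquad E(s,s')\;, \qquad
s = s' \wedge E(s,s')\;,
\]
respectively.
By~(\ref{eq-up}), the translations of the premises are positive.
The translations of the conclusions and all axioms are negative.
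So rows~6 and~15 follow from Theorem~\ref{theorem-basic}(a), and rows~3
and~10 from Theorem~\ref{theorem-basic}(b).

\smallskip\noindent
\emph{Rows that require a greatest value $\top$.}
Use the symbols $P_v$ and their exclusion axioms again, but let the value
be $\top$ where no $P_v$ holds.
Then $|P(\bar{s})| \preceq u$ is expressed by $\True$ if
$\top \preceq u$, and by $\bigvee_{v \preceq u} P_v(\bar{s})$ otherwise.
Without equality, (\ref{eq-down}) makes the translations of the
conclusions positive and those of the premises negative.
So rows~7 and~4 follow from Theorem~\ref{theorem-basic}(a) and~(b).

If equality is present, then $\vb \in \V$ and $\preceq$ is the
information order.
Let $E$ now hold where equality has the value $\vt$ or $\vn$.
If $\vn \notin \V$, add the decreasing axiom
$\A x \A y\, (\neg E(x,y) \vee x = y)$.
For $u = \vb,\vt,\vf,\vn$, the condition $|s = s'| \preceq u$ is
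expressed by
\[
\True\;, \qquad E(s,s')\;, \qquad s \neq s'\;, \qquad
s \neq s' \wedge E(s,s')\;,
\]
respectively.
The translations of the conclusions are then increasing and those of the
premises decreasing.
Rows~11--13 follow from Theorem~\ref{theorem-stair}, since each of them
allows the prefix $\A\A$ of the added axiom.
\qed
\end{proof}

\section{Undecidability of the Other Fragments}
\label{UNDECIDABLE}

Most uncovered fragments can simulate an undecidable classical class.
The remaining ones are handled by tilings and by the word problem.

\subsection{Naming the truth values}

A regular logic need not have constants for its truth values.
Quantifier-free premises and conclusions can make up for this.
Reserve a proposition symbol $p_v$ for each $v \in \V$.
Call a structure \emph{standard} if each $p_v$ has the value $v$.

\begin{lemma}
\label{lemma-naming}
For each regular logic, there are finite sets $\Gamma_0$ and $\Delta_0$
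of propositional formulas in the $p_v$, and a quantifier-free formula
$[A \in U]$ for each atomic $A$ and each non-empty, proper, upward closed
$U \subset \V$, with the following properties:
\begin{enumerate}
\item
each countermodel of $\Gamma_0 \models \Delta_0$ admits a map
$\rho \colon \V \to \V$ with $\rho^{-1}(\D) = \D$ such that, for all $A$,
$U$, and assignments, $[A \in U]$ is designated iff $\rho(|A|) \in U$;
\item
each standard structure is such a countermodel, with $\rho$ the identity.
\end{enumerate}
\end{lemma}
\begin{proof}
The formulas in the $p_v$ define finitely many truth functions.
Choose one formula for each.
Put it in $\Gamma_0$ if it is designated in standard structures, and in
$\Delta_0$ otherwise.

For a propositional formula $G(q,\bar{p})$, let $g$ be the polynomial in
$q$ that it defines in standard structures.
Every polynomial arises in this way.
Consider a countermodel of $\Gamma_0 \models \Delta_0$.
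Let $\alpha(v)$ be the value of $p_v$ in it, and let $g'$ be the
polynomial that $G$ defines in it.
The formula $G(p_v,\bar{p})$ shows that
\[
g'(\alpha(v)) \in \D \quad\text{iff}\quad g(v) \in \D\;.
\]
It follows that $\alpha(v) \approx \alpha(w)$ implies $v \approx w$.
As there are finitely many $\approx$-classes, the image of $\alpha$ meets
them all.
Choose $\rho(x)$ with $\alpha(\rho(x)) \approx x$, taking $\rho(x) = x$
in the standard case.
Then $g'(x) \in \D$ iff $g(\rho(x)) \in \D$, for all $G$ and $x$.
The case $G = q$ gives $\rho^{-1}(\D) = \D$.

For $u \in U$ and $w \notin U$ we have $u \not\preceq w$.
So some $G_{u,w}$ defines, in standard structures, a polynomial that is
designated at $u$ and not at $w$.
Let $[A \in U]$ be
$\bigvee_{u \in U} \bigwedge_{w \notin U} G_{u,w}(A,\bar{p})$.
\qed
\end{proof}

\begin{snot}
In a Belnapian logic without a least value, $\V \setminus \{\vt\}$ is
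upward closed by Proposition~\ref{prop-order}.
We then write $s \mathrel{\#} s'$ for
$[\,(s = s') \in \V \setminus \{\vt\}\,]$.
\end{snot}
In a countermodel of $\Gamma_0 \models \Delta_0$, if $s \mathrel{\#} s'$
is not designated, then $s$ and $s'$ denote the same element.
The converse holds in standard structures in which equality takes only
the values $\vt$ and $\vf$.

\subsection{Simulating classical predicates}

\begin{lemma}
\label{lemma-simulation}
Let $(\Pi,\Sigma)$ be a fragment of a regular logic, let $r \in \{1,2\}$,
and assume one of the following:
\begin{enumerate}
\item[(i)] $\A^r \in \Pi$ and $\A^r \in \Sigma$;
\item[(ii)] $\A^r \in \Pi$ and there is no greatest value;
\item[(iii)] $\A^r \in \Sigma$ and there is no least value.
\end{enumerate}
Consider finite sets of equality-free classical sentences with prefixes
in $\Pi \cup \Sigma$, with predicate symbols of arity at most $r$, and
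with function symbols only if the language has them.
Unsatisfiability of such sets reduces to the consequence problem of the
fragment.
If $r = 2$, the logic is Belnapian, and the language has equality, then
the classical sentences may contain equality.
\end{lemma}
\begin{proof}
Start with the premises $\Gamma_0$ and the conclusions $\Delta_0$.
For each classical predicate symbol $P$, define formulas $P^+(\bar{x})$
and $P^-(\bar{x})$ as follows.
In case~(i), they are atomic formulas with two different predicate
symbols.
In the other cases, they are $[P(\bar{x}) \in U^+]$ and
$[P(\bar{x}) \in U^-]$.
In case~(ii), $U^+$ and $U^-$ are two different maximal
$\approx$-classes, so they are disjoint.
In case~(iii), they are the complements of two different minimal
$\approx$-classes, so they cover $\V$.

In cases~(i) and~(ii), add the premises $\A \bar{x}\, (P^+ \vee P^-)$.
In cases~(i) and~(iii), add the conclusions
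$\E \bar{x}\, (P^+ \wedge P^-)$.
In a countermodel, exactly one of $P^+$ and $P^-$ is now designated at
each tuple.
The countermodel thus determines a classical structure, in which $P$
holds where $P^+$ is designated.
Every classical structure arises in this way from a standard structure,
because neither of $U^+$ and $U^-$ includes the other.

For a classical sentence $\varphi$, obtain $\varphi^\circ$ from its
negation normal form by replacing the literals $P(\bar{s})$ and
$\neg P(\bar{s})$ by $P^+(\bar{s})$ and $P^-(\bar{s})$.
Truth constants are first expressed by means of a proposition symbol.
By regularity, $\varphi^\circ$ is designated iff $\varphi$ is true in the
classical structure.
For each given sentence $\varphi$, add the premise $\varphi^\circ$ if its
prefix is in $\Pi$, and the conclusion $(\neg\varphi)^\circ$ otherwise.
A countermodel exists iff the given set is satisfiable.

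For the last claim, replace equality in the given sentences by a new
binary predicate symbol $I$.
In cases~(i) and~(ii), add the premise
\[
\A x \A y\, \bigl(I^+(x,x) \wedge (I^-(x,y) \vee x = y)\bigr)\;.
\]
In case~(iii), add the conclusion
\[
\E x \E y\,
 \bigl(I^-(x,x) \vee (I^+(x,y) \wedge x \mathrel{\#} y)\bigr)\;.
\]
Either addition forces $I$ to be the identity.
Conversely, if $I$ is the identity, then a standard countermodel with
two-valued equality remains a countermodel after the addition.
\qed
\end{proof}

\subsection{Grids from equality}

If there is a greatest value and $\A\A \notin \Sigma$, then
Lemma~\ref{lemma-simulation} does not provide binary predicates.
Equality may nevertheless suffice to build a grid.

\begin{lemma}
\label{lemma-grid}
In a regular logic and the language with equality and no function
symbols, $(\Pi,\Sigma)$ is undecidable in each of the following cases:
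\begin{enumerate}
\item[(a)]
$\A\E\E \in \Sigma$, and $\Pi$ contains $\A\A\A$ or $\A\E\A$;
\item[(b)]
$\A\E \in \Sigma$, and $\Pi$ contains $\A\A\A\A$, $\A\A\E\A$,
$\A\E\A\A$, or $\A\E\E\A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Read each classical atomic formula $P(\bar{x})$ other than an equation as
``$P(\bar{x})$ is not designated''.
A decreasing sentence without negated equations then says that a certain
negation-free premise with the same prefix is designated.
An increasing sentence without equality says that a certain negation-free
conclusion with the dual prefix is not designated.
It therefore suffices to work with classical sentences of these two
kinds, with prefixes in $\Pi$ and $\Sigma$, respectively.

It is undecidable whether a finite set of Wang tiles can tile
$\mathbb{N} \times \mathbb{N}$~\cite{Ber66}.
Given such a set, take a unary symbol $T_a$ for each tile $a$, and binary
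symbols $H$, $V$, and $D$.
Take the sentence $\A x \bigvee_a T_a(x)$.
Whenever $a'$ may not be placed to the right of $a$, take
$\A x \A y\, \neg (H(x,y) \wedge T_a(x) \wedge T_{a'}(y))$, and do the
same for $V$ and the vertical direction.

In case~(a), add
\[
\begin{array}{l}
\A x \E y \E z\, (H(x,y) \wedge V(y,z) \wedge D(x,z))\;, \\
\A x \E y \E z\, (V(x,y) \wedge H(y,z) \wedge D(x,z))\;.
\end{array}
\]
For each $R \in \{H,V,D\}$, also add one of the following sentences whose
prefix is in $\Pi$:
\[
\A x \A y \A z\, (R(x,y) \wedge R(x,z) \to y = z)\;, \qquad
\A x \E y \A z\, (R(x,z) \to z = y)\;.
\]

In case~(b), add $\A x \E y\, R(x,y)$ for each $R \in \{H,V,D\}$.
Also add one of the following sentences whose prefix is in $\Pi$,
together with its variant in which $H$ and $V$ are exchanged:
\[
\begin{array}{l}
\A x \A y \A z \A w\,
 \bigl(H(x,y) \wedge V(y,z) \wedge D(x,w) \to w = z\bigr)\;, \\[.3ex]
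\A x \A y \E z \A w\,
 \bigl(H(x,y) \wedge (V(y,w) \vee D(x,w)) \to w = z\bigr)\;, \\[.3ex]
\A x \E z \A y \A w\,
 \bigl((H(x,y) \wedge V(y,w)) \vee D(x,w) \to w = z\bigr)\;, \\[.3ex]
\A x \E y \E z \A w\,
 \bigl((H(x,w) \to w = y) \wedge (V(y,w) \vee D(x,w) \to w = z)\bigr)\;.
\end{array}
\]

In both cases, a tiling gives a model on $\mathbb{N} \times \mathbb{N}$
in which $H$, $V$, and $D$ are the horizontal, vertical, and diagonal
steps.
Conversely, in any model the three relations include the graphs of total
functions $h$, $v$, and $d$, and the added sentences yield
$v \circ h = d = h \circ v$.
Choose for each element a tile $a$ such that $T_a$ holds of it, and fix
an element $e$.
Placing the tile of $h^i(v^j(e))$ at $(i,j)$ gives a tiling.
\qed
\end{proof}

\subsection{The case analysis}

Classical satisfiability is undecidable for each of the following:
\begin{description}
\item[(U1)]
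$\A\E\A$ sentences without equality and function symbols, with predicate
symbols of arity at most~2 \cite{KMW62};
\item[(U2)]
pairs of an $\A\E$ sentence and an $\A\A\A$ sentence in the same
language;
\item[(U3)]
$\A\A$ sentences without equality, with function symbols and unary
predicate symbols;
\item[(U4)]
$\A\A\E$ sentences with equality and no function symbols, with predicate
symbols of arity at most~2 \cite{Gol84,BGG97}.
\end{description}
The classes (U2) and (U3) come from (U1) by familiar reductions.
For (U2), replace $\A x \E y \A z\, \varphi$ by $\A x \E y\, G(x,y)$ and
$\A x \A y \A z\, (\neg G(x,y) \vee \varphi)$, with $G$ new.
For (U3), Skolemize and replace each $P(s,s')$ by $P'(g(s,s'))$, with $g$
to be interpreted as a pairing function on an infinite model.

\begin{proposition}
\label{prop-undecidable}
Under the hypotheses of Theorem~\ref{theorem-noeq} or
Theorem~\ref{theorem-eq}, every fragment $(\Pi,\Sigma)$ that is not
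covered is undecidable.
\end{proposition}
\begin{proof}
A prefix class lacks $\A$ iff it is included in $\E^*$, and it lacks
$\A\A$ iff it is included in $\E^*\A\E^*$.
We go through the four languages.

\smallskip\noindent
\emph{No equality, no function symbols.}
By rows~1 and~2, $\Pi \cup \Sigma$ contains $\A\E$ and one of $\A\E\A$
and $\A\A\A$.
In particular it contains $\A\A$.
If $\A\A \notin \Sigma$, there is no greatest value by row~4.
If $\A\A \notin \Pi$, there is no least value by row~3.
So Lemma~\ref{lemma-simulation} applies with $r = 2$ to (U1) or (U2).

\smallskip\noindent
\emph{No equality, function symbols.}
By row~5, $\A\A \in \Pi \cup \Sigma$.
If $\A \notin \Sigma$, there is no greatest value by row~7.
If $\A \notin \Pi$, there is no least value by row~6.
So Lemma~\ref{lemma-simulation} applies with $r = 1$ to (U3).

\smallskip\noindent
\emph{Equality, no function symbols.}
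By rows~8 and~9, $\Pi \cup \Sigma$ contains $\A\E$ and one of $\A\E\A$,
$\A\A\A$, and $\A\A\E$.
If one of the conditions of Lemma~\ref{lemma-simulation} holds for
$r = 2$, use (U1), (U2), or (U4).
If $\A\A \notin \Pi$, then condition~(iii) holds by row~10.
So the only case left is that $\A\A \in \Pi$,
$\Sigma \subseteq \E^*\A\E^*$, and there is a greatest value.

By row~11, $\A\E \in \Sigma$.
If $\A\E\E \in \Sigma$, then row~13 shows that $\Pi$ contains $\A\A\A$ or
$\A\E\A$, and Lemma~\ref{lemma-grid}(a) applies.
Otherwise $\Sigma \subseteq \E^*\A\E$.
By row~12, some word in $\Pi$ then has at least two letters between its
first and its last $\A$, and Lemma~\ref{lemma-grid}(b) applies.

\smallskip\noindent
\emph{Equality, function symbols.}
It is undecidable whether an equation $u = v$ between words holds in the
monoid presented by finitely many equations $u_i = v_i$~\cite{Pos47}.
Read letters as unary function symbols.
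If $\A \in \Pi$, take the premises $\A x\, u_i(x) = v_i(x)$ and the
conclusion $u(c) = v(c)$.
Otherwise, rows~14 and~15 show that $\A \in \Sigma$ and that there is no
least value.
Then take the premises $\Gamma_0$ and the conclusions $\Delta_0$,
$\E x\, u_i(x) \mathrel{\#} v_i(x)$, and $u(c) = v(c)$.
In both cases, a countermodel exists iff $u = v$ fails in the monoid.
\qed
\end{proof}

Propositions~\ref{prop-decidable} and~\ref{prop-undecidable} together
prove Theorems~\ref{theorem-noeq} and~\ref{theorem-eq}.

\section{Concept Learning from Paradefinite Entailment}
\label{LEARNING}

In the learning problem of~\cite{Mid23}, one is given background
knowledge $\mathcal{B}$, positive examples $\mathcal{E}^+$, and negative
examples $\mathcal{E}^-$.
A set $\mathcal{H}$ of hypotheses is a \emph{solution} if
$\mathcal{B} \cup \mathcal{H} \models e$ for each $e \in \mathcal{E}^+$
and
$\mathcal{B} \cup \mathcal{H} \cup \{\neg e \mid e \in \mathcal{E}^-\}
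 \not\models \False$.
It is proposed there to take all formulas from one decidable fragment.
If $\supset$ is not used, then checking a solution requires a prefix
restriction on the positive examples only.

\begin{corollary}
For finite sets $\mathcal{B}$, $\mathcal{E}^+$, $\mathcal{E}^-$, and
$\mathcal{H}$ of sentences of \BD, it is decidable whether $\mathcal{H}$
is a solution in each of the following cases:
\begin{enumerate}
\item
no function symbols occur and the positive examples have prefixes in
$\A^*\E$;
\item
equality does not occur and the positive examples have prefixes in
$\A^*$.
\end{enumerate}
In \BDif\ and \CL, the problem is undecidable even without equality and
function symbols and with a proposition symbol as the only example.
\end{corollary}
\begin{proof}
Sentences of \BD\ have computable prenex forms, since the lattice of
truth values is finite and distributive and the De Morgan laws hold.
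Now apply rows~11 and~7.
For the last claim, let $\varphi$ be as in (U1), with $\neg A$ written as
$A \supset \False$ in the case of \BDif.
Let $p$ be new, $\mathcal{E}^+ = \{p\}$, and
$\mathcal{B} = \mathcal{E}^- = \emptyset$.
Then $\{\varphi,p\}$ is a solution iff $\varphi$ is classically
satisfiable.
\qed
\end{proof}

\section{Concluding Remarks}
\label{CONCLUSIONS}

The decidable prefix fragments have been determined for all regular
logics without equality and for all Belnapian logics with equality.
The fragments beyond the classical ones have a common source.
A least or greatest value can be given to all atomic formulas that one
side of a consequence does not constrain, and this does no harm to the
other side.
A connective such as $\supset$ leaves no value with this property.

The rows relate to earlier work as follows:
\begin{itemize}
\item
rows~1, 2, 5, 8, and~14 are the classical decidable cases~\cite{BGG97},
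and rows~6, 7, and~15 reduce to Kozen's theorem~\cite{Koz81};
\item
row~9 adapts the finite model construction for two-variable
logic~\cite{GKV97};
\item
rows~3, 4, and~10 use unravelling in the way that is familiar from
queries over guarded theories (see e.g.~\cite{BGO14}), and row~11 needs
only the deletion of facts;
\item
rows~12 and~13 rest on the constructions of Appendix~\ref{APP-STAIR},
which I have not found elsewhere.
The difficulty in row~12 is akin to the one that Rudolph and
Glimm~\cite{RG10} overcome for description logics with nominals,
inverses, and counting.
\end{itemize}

Several refinements are not treated.
The treewidth arguments give no complexity bounds.
Bounds on the vocabulary, other interpretations of equality, and equality
in non-Belnapian logics are not classified.
Nor are bounds on the number of sentences, although they can matter.
For example, in function-free \BD\ with equality, consequence from
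arbitrary finite sets of premises is decidable for a \emph{single}
conclusion with prefix in $\A^*\E\A$ (see Appendix~\ref{APP-STAIR}),
whereas Lemma~\ref{lemma-grid}(b) makes it undecidable for finite sets of
such conclusions.

\appendix

\section{Proof of Theorem~\ref{theorem-basic}}
\label{APP-BASIC}

In both appendices, structures are classical and countable, and their
vocabulary is finite.
Leading existential quantifiers are replaced by new constants, and $C$ is
the finite set of elements named by constants.
A \emph{fact} of a structure is a true statement $P(\bar{d})$ with $P$
other than equality.
A \emph{homomorphism} is a map that preserves constants and facts.
The \emph{type} of a tuple over a finite set $K \supseteq C$ records
which atomic formulas with parameters in $K$, including equations, hold
of it.
There are finitely many types over $K$ of tuples of a given length.

\subsection{Part (a)}

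The conjunction of the positive sentences is equivalent to a disjunction
of conjunctions of ground atomic formulas.
The conjunction of the negative sentences is equivalent to $\neg\varphi$
with $\varphi$ positive.
The set is unsatisfiable iff each of the disjuncts entails $\varphi$.
This is decidable by (D2).
\qed

\subsection{Unravelling and part (b)}

A conjunction of $\A\E^*$ sentences is equivalent to one sentence
$\A x \E y_1 \ldots y_k\, \psi$.
Let $M$ be a model of it, with Skolem functions $f_1,\ldots,f_k$ (which
are not added to the vocabulary).
Write $f(d)$ for $\{f_1(d),\ldots,f_k(d)\}$ and $f(X)$ for
$\bigcup_{d \in X} f(d)$.

For finite $K \supseteq C$, the \emph{unravelling $N$ of $M$ over $K$} is
defined as follows.
Its elements are those of $K$ and the non-empty finite sequences
$\langle d_0,\ldots,d_n \rangle$ over $M \setminus K$ with
$d_{i+1} \in f(d_i) \setminus \{d_i\}$.
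The map $h \colon N \to M$ fixes $K$ and sends each sequence to its last
entry.
The \emph{bag} of a sequence $u$ consists of $K$, $u$, and the extensions
of $u$ by one entry.
The bag of $u \in K$ consists of $K$ and the sequences
$\langle d \rangle$ with $d \in f(u) \setminus K$.
Constants are interpreted as in $M$.
A statement $P(\bar{u})$ is a fact of $N$ iff $\bar{u}$ lies within one
bag and $P(h(\bar{u}))$ is a fact of $M$.

\begin{lemma}
\label{lemma-unravel}
The structure $N$ satisfies $\A x \E \bar{y}\, \psi$ and has finite
treewidth.
The map $h$ is a surjective homomorphism that is injective on each bag.
\end{lemma}
\begin{proof}
By construction, $h$ is a surjective homomorphism and maps the bag of $u$
isomorphically onto $K \cup \{h(u)\} \cup f(h(u))$.
So the bag of $u$ contains witnesses for $u$.
Let $K'$ be the union of the bags of the elements of $K$; it is finite.
The sequences form a tree under extension, once the empty sequence is
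added as a root.
Label the root with $K'$, and every other node with the union of its bag
and $K'$.
This is a tree decomposition of finite width.
\qed
\end{proof}

Positive sentences are preserved by surjective homomorphisms.
So every negative sentence that holds in $M$ holds in its unravelling
over $C$.
Each satisfiable set as in part~(b) therefore has a model of finite
treewidth.
\qed

\subsection{Part (c)}

It suffices to show that a satisfiable sentence
$\A x \A y\, \varphi \wedge \A x \E \bar{y}\, \psi$ has a finite model.
We use three cyclically ordered layers, as in~\cite{GKV97}.
Let $M$ be a model, with $f$ as above.
Let $K$ be the set of elements whose type over $C$ is realized only
finitely often.
It is finite and includes $C$.
Put $K' = K \cup f(K)$.
For each type $\tau$ over $K$ that is realized outside $K$, choose an
element $d_\tau$ of that type and put
$S_\tau = f(d_\tau) \setminus (K \cup \{d_\tau\})$.

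The domain of $N$ consists of $K'$ and disjoint new copies $S_{\tau,i}$
of each $S_\tau$, for $i \in \mathbb{Z}/3\mathbb{Z}$.
The elements of $S_{\tau,i}$ are in layer $i$, and those of
$K' \setminus K$ are in layer~$0$.
For $u \in N \setminus K$, let $\tau(u)$ be the type over $K$ of the
element of $M$ that $u$ is or copies.
Facts are first defined on the following sets, called \emph{charts}:
\begin{itemize}
\item
$K'$ has the structure that it has in $M$;
\item
for $u$ in layer $i$, the set $K \cup \{u\} \cup S_{\tau(u),i+1}$ is a
copy of $K \cup \{d_{\tau(u)}\} \cup S_{\tau(u)}$.
\end{itemize}
Two charts intersect in $K$, in a set $K \cup \{v\}$, or in a set
$K \cup S_{\tau,i}$.
They agree there, since each chart gives $v$ the type $\tau(v)$ and makes
$K \cup S_{\tau,i}$ a copy of $K \cup S_\tau$.

If two elements $u \neq v$ lie in no common chart, then both are outside
$K$.
Their types over $C$ are realized infinitely often in $M$, and hence by
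two distinct elements $d$ and $e$.
Make $C \cup \{u,v\}$ a copy of $C \cup \{d,e\}$.
The only new facts contain both $u$ and $v$, so no conflict arises.
There are no other facts.

Each pair in $N$ has the type over $C$ of a pair in $M$, and each element
has witnesses in a chart.
So $N$ is a finite model.
\qed

\section{Proof of Theorem~\ref{theorem-stair}}
\label{APP-STAIR}

For each of the three rows, we show that a satisfiable set has a model of
finite treewidth.
Two properties of decreasing formulas are used.
First, a decreasing sentence remains true when facts are deleted.
Second:
\begin{description}
\item[$(\dagger)$]
Let $g$ be an injective homomorphism into $M$ from the substructure of
$N$ on $C \cup \bar{a}$.
Then a quantifier-free decreasing formula that holds of $g(\bar{a})$ in
$M$ holds of $\bar{a}$ in $N$.
\end{description}
Here and below, a tuple is also used for the set of its entries.

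\subsection{Row 11}

The increasing sentences amount to one sentence $\A x\, \psi$.
In a model, delete all facts that do not lie within a set $C \cup \{d\}$.
The result is a model of finite treewidth.

The same works for one increasing sentence $\A x \E y\, \psi$ with Skolem
function $f_1$, if the facts within the sets $C \cup \{d,f_1(d)\}$ are
kept, because the graph of a unary function has treewidth at most~$2$.
With the third coding in Proposition~\ref{prop-decidable}, this proves
the remark on single conclusions in Section~\ref{CONCLUSIONS}.
\qed

\subsection{Replicas}

The next lemma is a variant of the sunflower lemma of Erd\H{o}s and
Rado~\cite{ER60}.
A \emph{sunflower} is an infinite sequence of $m$-tuples in which each
position is either \emph{fixed}, with the same entry in all terms, or
\emph{moving}, with different entries in different terms.
All positions may be fixed.

\begin{lemma}
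\label{lemma-sunflower}
Let $T$ be a countable set of $m$-tuples, coloured with finitely many
colours.
Then there are finitely many monochromatic sunflowers in $T$ such that
each tuple in $T$ has the colour of one of them and agrees with that one
at all its fixed positions.
\end{lemma}
\begin{proof}
We may assume that $T$ is non-empty and has one colour.
We use induction on $m$; the case $m = 0$ is trivial.
Take a maximal subset of $T$ in which any two tuples differ at every
position.
If it is infinite, it gives a sunflower without fixed positions, which
serves for all of $T$.
If it is finite, then each tuple in $T$ agrees with one of its members at
some position.
So $T$ is a finite union of sets $\{\bar{t} \in T \mid t_i = d\}$.
Apply the induction hypothesis to the other $m - 1$ positions of each of
these sets.
\qed
\end{proof}

The \emph{kernel} of $T$ is the finite set of entries at the fixed
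positions of these sunflowers.
Assign to each $\bar{t} \in T$ a sunflower as in the lemma.
For a finite set $F$, a \emph{replica of $\bar{t}$ outside $F$} is a term
$\bar{t}'$ of that sunflower that has no element of $F$ at a moving
position.
There is one among the first $m|F| + 1$ terms.
A replica belongs to $T$ and has the colour of $\bar{t}$.
Moreover:
\begin{description}
\item[$(\ddagger)$]
if $t'_i \in F$, then $t'_i = t_i$ and this element is in the kernel.
\end{description}
In all applications, the colour of a tuple is its type over $C$.

\subsection{Row 13}

The set amounts to an increasing sentence $\A x \E \bar{y}\, \psi$, a
decreasing sentence $\A x \A y \E z_1 \ldots z_m\, \varphi$, and
exclusion axioms.
Let $M$ be a model, with Skolem functions for the first sentence.
Let $K_0$ be the union of $C$ and the kernel of $M^m$.
Let $K \supseteq K_0$ be the finite set of elements whose type over $K_0$
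is realized only finitely often.
Let $N$ be the unravelling of $M$ over $K$.

By Lemma~\ref{lemma-unravel}, $N$ has finite treewidth and satisfies the
increasing sentence and the exclusion axioms.
It remains to find, for given $u,v \in N$, a tuple $\bar{w}$ with
$N \models \varphi(u,v,\bar{w})$.

Suppose first that $h$ is injective on $\{u,v\}$.
Choose a right inverse $s$ of $h$ with $s(h(u)) = u$ and $s(h(v)) = v$;
it fixes $K$.
If $M \models \varphi(h(u),h(v),\bar{a})$, then $\bar{w} = s(\bar{a})$ is
as required by $(\dagger)$.

Suppose now that $u \neq v$ and $h(u) = h(v) = d$.
Then $u$ and $v$ are sequences, $d \notin K$, and no bag contains both
$u$ and $v$.
Choose $e \notin K \cup \{d\}$ with the same type over $K_0$ as $d$.
The map $g_0$ that fixes $K_0$ and sends $u,v$ to $d,e$ is a homomorphism
on $K_0 \cup \{u,v\}$, because no fact contains both $u$ and $v$.

Choose $\bar{a}$ with $M \models \varphi(d,e,\bar{a})$.
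Let $F$ consist of $K$, $f(K)$, and the first entries of $u$ and $v$, and
let $\bar{a}'$ be a replica of $\bar{a}$ outside $F$.
Put
\[
w_i =
\begin{cases}
u & \text{if } a_i = d\;, \\
v & \text{if } a_i = e\;, \\
a_i & \text{if } a'_i \in F\;, \\
\langle a'_i \rangle & \text{otherwise.}
\end{cases}
\]
In the third case $a'_i = a_i \in K_0$ by $(\ddagger)$, so the cases are
disjoint.
Let $g$ fix $C$ and send $u,v,w_i$ to $d,e,a_i$.
The tuples $\bar{a}$ and $\bar{a}'$ satisfy the same equations over $C$,
and the elements of the fourth case differ from $u$ and $v$.
So $g$ is well defined and injective.

Consider a fact of $N$ within the domain of $g$.
If it contains no element of the fourth case, then $g$ agrees with $g_0$
on it and so preserves it.
Otherwise it contains some $\langle a'_i \rangle$ with $a'_i \notin F$.
As $a'_i \notin f(K)$, this element lies only in its own bag.
That bag contains neither $u$ nor $v$, nor any other sequence of length
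one.
So the other elements of the fact are in $C$ or belong to the third case.
Its image under $h$ is therefore a fact about $\bar{a}'$ and $C$.
The corresponding statement about $\bar{a}$ is a fact too, and it is the
image under $g$.

Thus $g$ is an injective homomorphism, and
$N \models \varphi(u,v,\bar{w})$ by $(\dagger)$.
\qed

\subsection{Row 12}

A decreasing sentence $\A x \E y \A z \E \bar{w}\, \varphi$ can be
replaced by the increasing sentence $\A x \E y\, G(x,y)$ and the
decreasing sentence
$\A x \A y \A z \E \bar{w}\, (\neg G(x,y) \vee \varphi)$, with $G$ new.
This preserves satisfiability, and the new sentences imply the old one.
So we may assume that the set consists of increasing sentences
$\A x \E y\, \psi_i$ for $i = 1,\ldots,k$, where $k \geq 1$, one
decreasing sentence $\A x_1 x_2 x_3 \E z_1 \ldots z_m\, \varphi$, and
exclusion axioms.

Let $M$ be a model, let $f_i$ be a Skolem function for
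$\A x \E y\, \psi_i$, and use $f(d)$ and $f(X)$ as before.
After deleting facts, we may assume that $M$ is \emph{sparse}: each fact
lies within a set $C \cup \{d,f_i(d)\}$.

\subsubsection*{Step 1: removing the existential quantifiers.}
Apply Lemma~\ref{lemma-sunflower} to the tuples
$\bar{b}^* = (\bar{b},(f_i(b_j))_{i,j})$ for $\bar{b} \in M^m$.
There is a finite set $W$ such that, outside any set of at most $3(k+1)$
elements, each of these tuples has a replica with all entries in $W$.

Let $M \models \varphi(\bar{a},\bar{b})$.
Put $F = \bar{a} \cup f(\bar{a})$, and let $\bar{c}^*$ be such a replica
of $\bar{b}^*$ outside $F$.
Let $w_j$ be $b_j$ if $b_j \in \bar{a}$, and $c_j$ otherwise.
Let $g$ fix $C \cup \bar{a}$ and send $w_j$ to $b_j$.
If $b_j \notin \bar{a}$, then $c_j \notin \bar{a}$ by $(\ddagger)$.
As $\bar{b}$ and $\bar{c}$ have the same type over $C$, it follows that
$g$ is well defined and injective.

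Consider a fact within the domain of $g$ that contains an element moved
by $g$.
That element is some $c_j \neq b_j$, so it is outside $F \cup C$.
By sparseness, the fact has at most one other element $e$ outside $C$.
If there is none, or if $e \notin \bar{a}$, then $g$ preserves the fact
because $\bar{b}$ and $\bar{c}$ have the same type.
If $e \in \bar{a}$, then $c_j \notin f(e)$, so $e = f_i(c_j)$ for
some~$i$.
By $(\ddagger)$, also $e = f_i(b_j)$.
Then $g$ preserves the fact because $\bar{b}^*$ and $\bar{c}^*$ have the
same type.

By $(\dagger)$, $M \models \varphi(\bar{a},\bar{w})$.
So witnesses can always be found in $W \cup \bar{a}$.
Name the elements of $W$ by new constants, and replace $\E \bar{z}$ by a
finite disjunction over these constants and $x_1,x_2,x_3$.
The new sentence holds in $M$ and implies the old one, and $M$ is still
sparse for the enlarged set $C$.
From now on the decreasing sentence is
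$\A x_1 x_2 x_3\, \varphi$ with $\varphi$ quantifier-free, and types are
taken over the enlarged $C$.

\subsubsection*{Step 2: choosing new witnesses.}
We build a structure $N$ on the domain of $M$, so that no element is
duplicated.
Apply Lemma~\ref{lemma-sunflower} to the tuples
$(d,e)^* = (d,e,f_1(e),\ldots,f_k(e))$ for $d,e \in M$.
Let $K$ be the union of $C$ and their kernel.

Enumerate $M \setminus K$ as $d_0,d_1,\ldots$, and construct a forest on
it in stages.
An element $e'$ that is made a child will also receive a
\emph{stand-in} $\sigma(e') \in M$ for its parent.
At stage $n$, let $d = d_n$.
Treat in turn each $e \in f(d) \setminus (K \cup \{d\})$, except
$e = \sigma(d)$ if $d$ has already been made a child.
Let $F$ consist of $K$, $f(K)$, $d_0,\ldots,d_n$, and all children chosen
so far.
Choose a replica $(d',e')^*$ of $(d,e)^*$ outside $F$.
As $d,e \notin K$, we have $d',e' \notin F$ by $(\ddagger)$.
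Make $e'$ a child of $d$, \emph{modelled on} $e$, and put
$\sigma(e') = d'$.

Each element has at most one parent, which comes earlier in the
enumeration.
So the result is a forest.
The facts of $N$ are:
\begin{itemize}
\item
the facts of $M$ with at most one element outside $K$;
\item
for each child $e'$ of $d$ modelled on $e$, the facts of $M$ within
$C \cup \{d,e\}$ that contain both $d$ and $e$, with $e$ replaced by
$e'$.
\end{itemize}
Outside the finite set $K$, facts join only neighbours in the forest.
Hence $N$ has finite treewidth.

For each neighbour $u$ of $d$ in the forest, define its \emph{original at
$d$} as $\sigma(d)$ if $u$ is the parent of $d$, and as $e$ if $u$ is a
child modelled on $e$.
The construction gives the following.
\begin{description}
\item[$(*)$]
Distinct neighbours of $d$ have distinct originals at $d$, all outside
$K \cup \{d\}$.
If $e$ is the original of $u$ at $d$, then $(d,u)$ has the same type over
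$C$ in $N$ as $(d,e)$ has in $M$.
\end{description}
Indeed, for a child $e'$ of $d$ modelled on $e$, the elements $e$ and
$e'$ have the same type in $M$.
So the type of $(d,e')$ in $N$ is that of $(d,e)$ in $M$, which is also
that of $(\sigma(e'),e')$ in $M$.

\subsubsection*{Step 3: $N$ is a model.}
Consider an increasing sentence $\A x \E y\, \psi_i$, an element $d$, and
$e = f_i(d)$.
If $\{d,e\}$ has at most one element outside $K$, then $C \cup \{d,e\}$
carries the same facts in $N$ as in $M$, and $e$ is still a witness.
Otherwise $e$ is the original at $d$ of a neighbour of $d$, and that
neighbour is a witness by~$(*)$.

For the other sentences, we show that for each set $S$ of at most three
elements, the substructure of $N$ on $C \cup S$ has an injective
homomorphism into $M$.
By $(\dagger)$, this gives the decreasing sentence.
It also gives the exclusion axioms, since each fact of $N$ has at most
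two elements outside $C$.
The set $S$ contains at most two edges of the forest.

If $S$ contains no edge, take the identity.

If $S$ contains two edges, then it consists of an element $d$ and two
neighbours $u$ and $v$ of $d$.
No fact contains both $u$ and $v$.
Fix $C$ and $d$, and send $u$ and $v$ to their originals at $d$.
This is an injective homomorphism by~$(*)$.

Finally, suppose that $S$ contains exactly one edge, from $d$ to a child
$e'$ modelled on $e$.
If $S \subseteq C \cup \{d,e'\}$, use~$(*)$.
Otherwise $S$ has a third element $z \notin C$.
\begin{itemize}
\item
Suppose that $z \notin K$.
Then no fact joins $z$ to $d$ or $e'$.
Fix $C$ and $z$, and send $d$ and $e'$ to the first two entries of a
replica of $(d,e)^*$ outside $K \cup \{z\}$.
\item
Suppose that $z \in K$.
Fix $C$, $d$, and $z$, and send $e'$ to $e$.
This map is injective, because $e \notin K \cup \{d\}$.
Facts without $e'$ are facts of $M$, and facts without $z$ are preserved
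by~$(*)$.
A fact with both $e'$ and $z$ is a fact of $M$ within
$C \cup \{e',z\}$.
As $e' \notin f(K)$, sparseness gives $z = f_i(e')$ for some $i$.
Then $z = f_i(e)$ by $(\ddagger)$, applied to the replica
$(\sigma(e'),e')^*$ of $(d,e)^*$.
These two tuples have the same type, so the fact is preserved.
\end{itemize}
Thus $N$ is a model of finite treewidth.
\qed

\end{document}
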